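# A short proof of the loss function based second-order Jensen inequality with the optimal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood of an average of models is at least the average of their log-likelihoods. Futami, Iwata, Ueda, Sato, and Sugiyama showed that the difference is bounded below by a weighted variance $R$ of the loss, and they used this to explain the repulsion in particle variational inference. Their proof passes through a second-order equality, a lemma on logarithms, and the inequality between the geometric and logarithmic means. In this paper, we give a proof of a few lines that needs none of these results. It consists of one Taylor expansion of the exponential function and the monotonicity of $1/t$. Under the same assumptions it yields the lower bound $2R$, and the constant $2$ cannot be increased. The associated PAC-Bayesian bound and the covariance form for ensembles follow, with the repulsion term doubled.

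## 1 Introduction

Bayesian model averaging predicts with the expectation of a likelihood over a distribution of models. Training usually controls a different quantity, the expected log-likelihood. The difference between the logarithm of the former and the latter is the Jensen gap, and it measures what is gained by averaging diverse models.

Lower bounds on this gap therefore give training objectives that reward diversity. Masegosa [6] obtained one from the variance of the likelihood, using an inequality of Liao and Berg [5]. Futami et al. [3] obtained one from a weighted variance of the *log*-likelihood, which can be related to the repulsion used in particle variational inference (PVI). This inequality, Theorem 3 of [3], is their main theorem. Their generalization bound and their analysis of PVI are derived from it.

The only proof that we know is the original one. It first bounds the gap by squared differences of likelihoods and then converts these into squared differences of log-likelihoods. We show that the conversion can be avoided. If we expand the exponential instead of the logarithm, the Taylor remainder already contains both the required square and the required weight.

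This paper makes three contributions:

1. We prove the main theorem of [3] directly, with no auxiliary lemma.
2. The same proof doubles the repulsion term, and a two-model example shows that this is optimal.
3. We recover the PAC-Bayesian bound and the covariance form of [3] with the improved constant.

## 2 Background

In this section, we state the inequality and recall how it was proved. Theorem and equation numbers of [3] refer to its arXiv version of June 2021.

### 2.1 The loss function based second-order Jensen inequality

Let $p(x|\theta)$ be a model with parameter $\theta\in\Theta$, and let $q$ be any probability distribution over $\Theta$. For a fixed data point $x$, we write

$$\ell(\theta):=\ln p(x|\theta),\qquad m:=\mathbb{E}_q\,\ell,\qquad M:=\max_\theta \ell(\theta).$$

The bandwidth of [3] is given by $h(x,\theta)^{-2}:=e^{\ell(\theta)+m-2M}$, and the *loss repulsion* is

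$$R(x,h):=\mathbb{E}_q\left(\frac{\ell-m}{2h}\right)^2=\frac14\,\mathbb{E}_q\!\left[e^{\ell+m-2M}(\ell-m)^2\right]. \tag{1}$$

**Theorem 1** ([3, Theorem 3]). *With this notation,*

$$\mathbb{E}_q\ln p(x|\theta)\le \ln\mathbb{E}_q\,p(x|\theta)-R(x,h). \tag{2}$$

Eq.(1) presupposes that $m$ and $M$ are finite, and we assume nothing more. If one sets $R=0$ when $m=-\infty$ or $M=\infty$, then Eq.(2) is the ordinary Jensen inequality in those cases.

### 2.2 The existing proof

The proof in [3, Appendices B.1–B.3] has four steps.

1. Expanding $\ln$ around $e^m$ shows that the gap equals $\ln\bigl(1+\mathbb{E}_q[(e^\ell-e^m)^2/(2g^2)]\bigr)$, where $g$ is an intermediate point depending on $\theta$ (Theorem 2 and Corollary 1 there).
2. The point $g$ is replaced by $e^M$, and the resulting expectation $\alpha$ is checked to be at most $1$.
3. The logarithm is removed by proving $-\ln(1+\alpha)\le\ln(1-\alpha/2)$ (Lemma 1 there) and applying $1-\alpha/2\le e^{-\alpha/2}$.
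4. Likelihoods are converted into log-likelihoods by proving and applying $\sqrt{ab}\le(a-b)/(\ln a-\ln b)$ (Lemma 2 there).

None of these results is used below.

## 3 Method

We first prove the inequality. Then we derive its consequences for generalization and for finite ensembles.

### 3.1 A direct proof of the second-order Jensen inequality

Since $R\ge0$, the following theorem contains Theorem 1.

**Theorem 2.** *Assume that $m=\mathbb{E}_q\ell$ is finite, and let $M$ be any real number such that $\ell\le M$ holds $q$-almost surely. Define $R(x,h)$ by Eq.(1). Then*

$$\mathbb{E}_q\ln p(x|\theta)\le \ln\mathbb{E}_q\,p(x|\theta)-2R(x,h). \tag{3}$$

*Proof.* Both $\ell$ and $m$ are at most $M$, so both are at least $\ell+m-M$, and so is every point between them. By Taylor's theorem, for some such point $\zeta$,

$$e^{\ell}-e^{m}-e^{m}(\ell-m)=\tfrac12e^{\zeta}(\ell-m)^2\ \ge\ \tfrac12e^{\ell+m-M}(\ell-m)^2. \tag{4}$$

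Put $A:=\mathbb{E}_qe^{\ell}\le e^M$. Taking expectations of the two ends of Eq.(4) gives $A-e^m\ge 2e^MR(x,h)\ge0$. Therefore

$$\ln A-m=\int_{e^m}^{A}\frac{dt}{t}\ \ge\ \frac{A-e^m}{e^M}\ \ge\ 2R(x,h).\qquad\square$$

**Remark 1.** *The proof applies to discrete and continuous $q$ alike. It needs no lower bound on $\ell$ and no second moment, and the point $\zeta$ is eliminated before any integration. For $M$ one may take the maximum over $\Theta$, the maximum over the support of $q$, or the essential supremum.*

**Remark 2.** *The constant $2$ is optimal. For $0<\epsilon<1$, let $q$ be uniform on two models with $p(x|\theta)=e^{-1\pm\epsilon}$. Then $m=-1$ and $M=-1+\epsilon$, and*

$$\frac{\ln A-m}{R(x,h)}=\frac{\ln\cosh\epsilon}{\frac14\epsilon^2e^{-2\epsilon}\cosh\epsilon}\longrightarrow2\qquad(\epsilon\to0).$$

### 3.2 PAC-Bayesian generalization error bound

Now we let $x$ vary and write $\ell_x(\theta)$ and $m(x)$. The data $\mathcal{D}=(x_1,\dots,x_D)$ are drawn independently from $\nu$, and the generalization error is $\mathrm{CE}:=\mathbb{E}_\nu[-\ln\mathbb{E}_q\,p(x|\theta)]$. Following [3], define

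$$h_m(x,\theta)^{-2}:=\exp\Bigl(\ell_x(\theta)+\inf_{\Theta}\ell_x-2\sup_{\Theta}\ell_x\Bigr),$$

which does not depend on $q$ and is zero if the infimum is $-\infty$. Let $R(x,h_m):=\frac14\mathbb{E}_q[h_m^{-2}(\ell_x-m(x))^2]$.

So that all terms are defined, we assume the following. The function $\ell_x(\theta)$ is real-valued and jointly measurable, its supremum and infimum over $\Theta$ are measurable, the supremum is finite, and $\mathbb{E}_\nu|\ell_x(\theta)|<\infty$ for each $\theta$. We call $q$ *admissible* if $\mathbb{E}_{\nu,q}|\ell_x(\theta)|$ and all $\mathbb{E}_q|\ell_{x_d}(\theta)|$ are finite.

For $\boldsymbol\theta=(\theta,\theta',\theta'')$, let $\ell,\ell',\ell''$ be the values of $\ell_x$ at the three parameters. For $\kappa\in[0,2]$, set

$$L_\kappa(x,\boldsymbol\theta):=\ell+\frac{\kappa}{4}h_m(x,\theta)^{-2}\bigl(\ell^2-2\ell\ell'+\ell'\ell''\bigr),$$

$$\Delta_\kappa(\boldsymbol\theta):=\frac1D\sum_{d=1}^DL_\kappa(x_d,\boldsymbol\theta)-\mathbb{E}_\nu L_\kappa(x,\boldsymbol\theta).$$

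**Theorem 3.** *Fix $\kappa\in[0,2]$, $c>0$, $\xi\in(0,1)$, and a prior $\pi$ independent of $\mathcal{D}$. Put $\Psi_\kappa:=\ln\mathbb{E}_{\pi^{\otimes3}}\mathbb{E}_{\mathcal{D}}\,e^{3cD\Delta_\kappa}$. With probability at least $1-\xi$, every admissible $q$ satisfies*

$$\begin{aligned}\mathrm{CE}&\le-\mathbb{E}_\nu\bigl[m(x)+\kappa R(x,h)\bigr]\\&\le-\frac1D\sum_{d=1}^D\bigl[m(x_d)+\kappa R(x_d,h_m)\bigr]+\frac{\mathrm{KL}(q,\pi)+\frac13(\ln\xi^{-1}+\Psi_\kappa)}{cD}.\end{aligned}\tag{5}$$

*Proof sketch:* The first line is Theorem 2 averaged over $x$. The second is the standard PAC-Bayesian argument [4] applied to three independent copies of $\theta$, as in [3]. The complete proof is in Appendix A.1. □

**Remark 3.** *The case $\kappa=1$ is Theorem 4 of [3], and $\kappa=2$ doubles the repulsion. The constant $\Psi_\kappa$ depends on $\kappa$, so we do not claim that the last line of Eq.(5) is always smallest at $\kappa=2$. Eq.(64) of [3] prints $cD$ in the exponent defining this constant, whereas the proof there yields $3cD$. Appendix A.2 shows that the printed exponent has to be corrected.*

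### 3.3 Covariance form for ensembles

Let $\rho_{\mathrm E}$ be the empirical distribution of $\theta_1,\dots,\theta_N$. Write $\ell_i:=\ln p(x|\theta_i)$, $m:=\frac1N\sum_i\ell_i$, and $h_w^{-2}:=\exp(\min_i\ell_i+m-2\max_i\ell_i)$.

**Corollary 1.** *If all $\ell_i$ are finite, then*

$$\mathbb{E}_{\rho_{\mathrm E}}\ln p(x|\theta)\le\ln\mathbb{E}_{\rho_{\mathrm E}}p(x|\theta)-\frac{1}{4h_w^2N^2}\sum_{i,j=1}^N(\ell_i-\ell_j)^2. \tag{6}$$

*Proof.* Apply Theorem 2 with $M=\max_i\ell_i$. Since $h(x,\theta_i)^{-2}\ge h_w^{-2}$, the gap is at least $(2h_w^2N)^{-1}\sum_i(\ell_i-m)^2$. The numbers $\ell_i-m$ sum to zero, so $\sum_{i,j}(\ell_i-\ell_j)^2=2N\sum_i(\ell_i-m)^2$. □

Theorem 5 of [3], from which the connections to PVI are derived there, is Eq.(6) with $8$ in place of $4$.

## 4 Discussion and Related work

In this section, we compare the proof with earlier arguments and identify the ideas taken from them.

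### 4.1 Relation to the original proof

The form of the inequality, the weight $h^{-2}$, and the idea of centering at the mean log-likelihood are due to Futami et al. [3]. Up to normalization, both proofs start from the left-hand side of Eq.(4). The original proof writes it as a multiple of $(e^\ell-e^m)^2$. We write it as a multiple of $(\ell-m)^2$, which removes Step 4 of Section 2.2.

The proofs also obtain the factor $e^{-2M}$ differently. In [3], the whole factor is spent on the Taylor remainder, so removing the logarithm takes a separate lemma and costs a constant. In our proof, one factor $e^{-M}$ comes from the remainder and the other is a lower bound for the slope of the logarithm. This replaces Steps 2 and 3 and accounts for the optimal constant.

### 4.2 Relation to other second-order Jensen inequalities

Averaging a Taylor remainder is a standard way to estimate a Jensen gap, and we claim no novelty for it. The closest general result is that of Liao and Berg [5], whose Example 1 treats the exponential function. Soen et al. [8, Lemma F.1] use the same expansion for bounded variables. Both replace the coefficient of the remainder by a constant that is valid over the whole range. For the exponential, this constant is zero when the variable is unbounded below, as log-likelihoods often are. Eq.(4) instead keeps a coefficient that depends on $\ell$, and this coefficient produces the weight in Eq.(1).

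The intermediate estimate $A-e^m\ge2e^MR$ refines the inequality between the arithmetic and geometric means. Cartwright and Field [1] gave a refinement in terms of the variance of the numbers themselves. For two numbers, Dragomir [2] gave one in terms of the squared difference of their logarithms. In the setting of model averaging, Masegosa [6] and Mazur et al. [7] bound the gap by second and higher moments of the likelihood rather than of the loss.

The passage from Theorem 2 to Theorem 3 is not new. It follows [3], which builds on [4, 6], and we include it to keep the paper self-contained.

## 5 Conclusion

We proved the loss function based second-order Jensen inequality from a single Taylor expansion of the exponential function. The proof uses no auxiliary lemma, adds no assumption, and gives the optimal multiple of the loss repulsion. We have not tested whether the doubled repulsion improves PVI in practice.

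## A Proofs of Section 3.2

### A.1 Proof of Theorem 3

Since $R\ge0$ and $\kappa\le2$, Theorem 2 gives $-\ln\mathbb{E}_q\,p(x|\theta)\le-m(x)-\kappa R(x,h)$ for $\nu$-almost every $x$. Averaging proves the first line of Eq.(5). For the second line, we may assume that $\Psi_\kappa$ and $\mathrm{KL}(q,\pi)$ are finite.

We first check integrability. Let $r:=\sup_\Theta\ell_x-\inf_\Theta\ell_x$. If $r=\infty$, then $L_\kappa=\ell$. Otherwise $h_m^{-2}\le e^{-r}$ and

$$|\ell^2-2\ell\ell'+\ell'\ell''|=|(\ell-\ell')^2+\ell'(\ell''-\ell')|\le r^2+r|\ell'|.$$

Both $r^2e^{-r}$ and $re^{-r}$ are at most $1$, so $|L_\kappa|\le|\ell|+|\ell'|+1$ in either case. Hence $\Delta_\kappa$ is well defined, and Fubini's theorem applies for admissible $q$. Integrating over $\theta'$ and $\theta''$ first, we obtain

$$\mathbb{E}_{q^{\otimes3}}L_\kappa(x,\boldsymbol\theta)=m(x)+\kappa R(x,h_m). \tag{7}$$

Write $P:=\pi^{\otimes3}$, $Q:=q^{\otimes3}$, and $\lambda:=3cD$. By Markov's inequality, with probability at least $1-\xi$,

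$$\ln\mathbb{E}_P\,e^{\lambda\Delta_\kappa}\le\Psi_\kappa+\ln\xi^{-1}.$$

This event does not depend on $q$. On it, $\mathrm{KL}(Q,P)=3\,\mathrm{KL}(q,\pi)$ and the ordinary Jensen inequality give

$$\lambda\,\mathbb{E}_Q\Delta_\kappa-3\,\mathrm{KL}(q,\pi)=\mathbb{E}_Q\ln\frac{e^{\lambda\Delta_\kappa}}{dQ/dP}\le\ln\mathbb{E}_P\,e^{\lambda\Delta_\kappa}\le\Psi_\kappa+\ln\xi^{-1}. \tag{8}$$

Finally, $m(x)\ge\inf_\Theta\ell_x$ implies $R(x,h)\ge R(x,h_m)$, whether the maximum in $h$ is taken over $\Theta$ or over the support of $q$. By Eq.(7),

$$\begin{aligned}-\mathbb{E}_\nu[m(x)+\kappa R(x,h)]&\le-\mathbb{E}_\nu[m(x)+\kappa R(x,h_m)]\\&=-\frac1D\sum_{d=1}^D[m(x_d)+\kappa R(x_d,h_m)]+\mathbb{E}_Q\Delta_\kappa.\end{aligned}$$

Bounding the last term by Eq.(8) proves Eq.(5). □

### A.2 The exponent in $\Psi_\kappa$

Let $\Theta$ be a single point, so that the repulsion and KL terms vanish. Let $\nu$ be uniform on $\{0,1\}$, and let $p(1|\theta)=e^2p(0|\theta)$. Take $D=c=1$ and $\xi=e^{-1}$. Then $\Delta_\kappa=\pm1$ with equal probability.

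With $cD$ in place of $3cD$ in the definition of $\Psi_\kappa$, the second line of Eq.(5) would read $\Delta_\kappa\le\frac13(1+\ln\cosh1)$. The right-hand side is less than $1$, so this fails with probability $\frac12>\xi$.
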